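# A short proof of strong convergence for the split equality common fixed point problem of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Hanjing and Suantai on the strong convergence of a viscosity algorithm for the split equality common fixed point problem. The hypotheses are unchanged: two infinite families of demicontractive mappings on Hilbert spaces, demiclosedness at zero, a nonempty solution set, and the original control conditions. We show that every sufficiently late step either contracts the distance to the limit by an explicit factor or ends in a prescribed ball around it. The argument needs no preliminary bound on the iterates, no division into monotone and non-monotone cases, and no auxiliary lemma on real sequences.

*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

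*Key words and phrases.* Split equality problem, demicontractive mapping, viscosity approximation, strong convergence.

## 1. Introduction

Split equality problems ask for two points, each subject to its own constraints, whose images under two linear operators agree. Moudafi and Al-Shemas [12] studied the case in which the constraints are fixed point equations, and Eslamian [6] treated infinite families of demicontractive mappings.

Let $X_1,X_2,X_3$ be real Hilbert spaces and let $A:X_1\to X_3$, $B:X_2\to X_3$ be bounded linear operators. Given $S_i:X_1\to X_1$ and $T_i:X_2\to X_2$ for $i\in\mathbb N$, the *split equality common fixed point problem* asks for an element of

$$\Omega=\Big\{(x,y)\in\bigcap_{i=1}^\infty Fix(S_i)\times\bigcap_{i=1}^\infty Fix(T_i):\ Ax=By\Big\}.\tag{1.1}$$

Each step of Eslamian's method involves infinite series. Hanjing and Suantai [7] replaced these by finite sums and used contractions $f_1,f_2$, as in Moudafi's viscosity method [11]:

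$$\begin{cases}
z_n=x_n-\gamma_nA^*(Ax_n-By_n),\\
u_n=z_n+\sum_{i=1}^n\alpha_{n,i}\alpha_n(S_i-I)z_n,\\
x_{n+1}=\theta_nf_1(x_n)+(1-\theta_n)u_n,\\
w_n=y_n+\gamma_nB^*(Ax_n-By_n),\\
v_n=\beta_{n,0}w_n+\sum_{i=1}^n\beta_{n,i}T_iw_n,\\
y_{n+1}=\theta_nf_2(y_n)+(1-\theta_n)v_n.
\end{cases}\tag{1.2}$$

Their convergence theorem [7, Theorem 3.1] is restated as Theorem 3.1 below. Write $\kappa_n$ for the squared distance from $(x_n,y_n)$ to the expected limit. The proof in [7] first bounds the iterates and then distinguishes two cases, according to whether $\{\kappa_n\}$ is eventually nonincreasing. It relies on a lemma of Xu [16] on recursive inequalities and a lemma of Maingé [9] on non-monotone sequences.

There are more economical ways to organize proofs of this kind. Aoyama and Kohsaka [1] proved a general viscosity theorem for sequences of quasi-nonexpansive mappings, and Saejung and Yotkaew [13] placed the case analysis in a lemma on real sequences. Quoting such results moves the main work into their proofs. Another known method avoids the cases (cf. Wang and Xu [15]). One bounds the iterates, derives a recursion $\kappa_{n+1}\le(1-t_n)\kappa_n+t_ns_n$, proves that $\limsup s_n$ is finite, shows along a subsequence attaining it that it is nonpositive, and applies Xu's lemma. For Halpern iterations in Euclidean space, Barros, Guigues, Behling and Santos [2, Lemma 3.1] recently used a sequence lemma proved by treating first the lower limit and then the crossings of a level.

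**Question.** Can the convergence of (1.2) be proved directly, without first bounding the iterates and without any of these lemmas?

It can. Under the hypotheses of [7], we prove that there is a constant $c>0$ such that, for every $\varepsilon>0$,

$$\kappa_{n+1}\le\max\{\varepsilon,\ (1-c\theta_n)\kappa_n\}\quad\text{for all sufficiently large } n.\tag{1.3}$$

Since $\sum\theta_n=\infty$, convergence follows at once. The idea of examining the steps at which the distance fails to drop is Maingé's [9], and the norm estimates and the use of demiclosedness below are standard. The simplification lies in the choice of (1.3): the steps violating it are automatically bounded, and a single weak limit shows that there are only finitely many of them.

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $I$ for the identity mapping.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$. The metric projection $P_C$ is nonexpansive, and for $x\in X$ and $p\in C$,

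$$p=P_Cx\iff\langle x-p,y-p\rangle\le0\quad\text{for all }y\in C.\tag{2.1}$$

Apart from this, we use only Banach's contraction principle and the fact that a bounded sequence in $X$ has a weakly convergent subsequence.

**Definition 2.1.** Let $T:X\to X$ and $\rho,k\in[0,1)$.

(i) $T$ is a *$\rho$-contraction* if $\|Tx-Ty\|\le\rho\|x-y\|$ for all $x,y\in X$.

(ii) $T$ is *$k$-demicontractive* [8, 10] if $Fix(T)\ne\emptyset$ and
$$\|Tx-p\|^2\le\|x-p\|^2+k\|Tx-x\|^2\quad\text{for all }x\in X,\ p\in Fix(T).$$

(iii) $T-I$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $Tx_n-x_n\to0$ imply $Tx=x$.

**Remark 2.1.** On expanding $\|(Tx-x)+(x-p)\|^2$, the inequality in (ii) becomes

$$2\langle x-p,Tx-x\rangle\le-(1-k)\|Tx-x\|^2.\tag{2.2}$$

Conversely, a point $p$ satisfying (2.2) for all $x$ is fixed by $T$, as the choice $x=p$ shows. For each $x$, the points $p$ satisfying (2.2) form a closed convex set. Hence the fixed point set of a demicontractive mapping is closed and convex. This argument is well known; compare [3].

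## 3. Main results

One estimate covers both $u_n$ and $v_n$. It is the classical computation of [8, 10], carried out for several mappings at once; see [4] for its history and [5] for background on demicontractive mappings.

**Lemma 3.1.** *Let $U_1,\dots,U_n$ be $k$-demicontractive mappings on a real Hilbert space $X$ with a common fixed point $p$. For $x\in X$ and $\lambda_1,\dots,\lambda_n\ge0$, put*

$$\lambda=\sum_{i=1}^n\lambda_i,\qquad x'=x+\sum_{i=1}^n\lambda_i(U_ix-x),\qquad R=\sum_{i=1}^n\lambda_i\|U_ix-x\|^2.$$

*Then $\|x'-x\|^2\le\lambda R$ and $\|x'-p\|^2\le\|x-p\|^2-(1-k-\lambda)R$.*

*Proof.* The first bound follows from the triangle and Cauchy–Schwarz inequalities. Together with (2.2), it gives

$$\begin{aligned}\|x'-p\|^2&=\|x-p\|^2+2\sum_{i=1}^n\lambda_i\langle x-p,U_ix-x\rangle+\|x'-x\|^2\\&\le\|x-p\|^2-(1-k)R+\lambda R.\qquad\square\end{aligned}$$

**Theorem 3.1** (Hanjing and Suantai [7]). *Let $X_1,X_2,X_3,A,B$ be as in Section 1, and let $f_j:X_j\to X_j$ be a $\rho_j$-contraction for $j=1,2$. For every $i\in\mathbb N$, let $S_i:X_1\to X_1$ be $k_1$-demicontractive and $T_i:X_2\to X_2$ be $k_2$-demicontractive, with $S_i-I$ and $T_i-I$ demiclosed at zero. Assume that the set $\Omega$ in (1.1) is nonempty and that the parameters $\gamma_n,\alpha_n,\theta_n,\alpha_{n,i},\beta_{n,i}\in[0,1]$ satisfy, for some constants $a_1,a_2,b_1,b_2$:*

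(C1) *$\sum_{i=1}^n\alpha_{n,i}=\sum_{i=0}^n\beta_{n,i}=1$ and $\beta_{n,0}>k_2$ for every $n$;*

(C2) *$\liminf_{n}\alpha_{n,i}>0$ and $\liminf_{n}(\beta_{n,0}-k_2)\beta_{n,i}>0$ for every $i\ge1$;*

(C3) *$\theta_n\to0$ and $\sum_{n}\theta_n=\infty$;*

(C4) *$0<b_1\le\gamma_n\le b_2<2/(\|A\|^2+\|B\|^2)$ for every $n$;*

(C5) *$0<a_1\le\alpha_n\le a_2<1-k_1$ for every $n$.*

*Put $f(x,y)=(f_1(x),f_2(y))$. Then, from any starting point $(x_1,y_1)\in X_1\times X_2$, the sequence $\{(x_n,y_n)\}$ defined by (1.2) converges strongly to the unique $p^*\in\Omega$ such that*

$$\langle p^*-f(p^*),\,p-p^*\rangle\ge0\quad\text{for all }p\in\Omega.\tag{3.1}$$

*Proof.* We use the customary product space formulation (see, for example, [14]). On $X_1\times X_2$ let $G(x,y)=Ax-By$, so that $\|G\|^2\le L:=\|A\|^2+\|B\|^2$. The set $\Omega$ is closed and convex by Remark 2.1, and $f$ is a $\rho$-contraction with $\rho=\max\{\rho_1,\rho_2\}$. Thus $P_\Omega\circ f$ has a unique fixed point $p^*$, which by (2.1) is the unique solution of (3.1) in $\Omega$. Put

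$$p_n=(x_n,y_n),\qquad q_n=(z_n,w_n)=p_n-\gamma_nG^*Gp_n,\qquad r_n=(u_n,v_n),$$

$$\kappa_n=\|p_n-p^*\|^2,\qquad g=f(p^*)-p^*,\qquad c=\tfrac12(1-\rho^2)\in(0,\tfrac12],$$

and collect the residuals in

$$D_n=\|Gp_n\|^2+\sum_{i=1}^n\alpha_n\alpha_{n,i}\|S_iz_n-z_n\|^2+\sum_{i=1}^n\beta_{n,i}\|T_iw_n-w_n\|^2.$$

**Step 1. An estimate for one iteration.** Since $Gp^*=0$, expanding the square gives

$$\|q_n-p^*\|^2\le\kappa_n-\gamma_n(2-\gamma_nL)\|Gp_n\|^2.$$

Lemma 3.1 applies to $u_n$ with $\lambda_i=\alpha_n\alpha_{n,i}$, $\lambda=\alpha_n$, and to $v_n$ with $\lambda_i=\beta_{n,i}$, $\lambda=1-\beta_{n,0}$. Adding the estimates for the two components and recalling the definition of $q_n$, we obtain

$$\|r_n-p^*\|^2\le\kappa_n-\delta D_n,\qquad\|r_n-q_n\|^2\le D_n,\qquad\|q_n-p_n\|^2\le LD_n,\tag{3.2}$$

where $\delta=\min\{b_1(2-b_2L),\ 1-k_1-a_2,\ \inf_n(\beta_{n,0}-k_2)\}$. Here $\delta>0$ by (C4), (C5), (C1), and (C2) with $i=1$. Next,

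$$(p_{n+1}-p^*)-\theta_ng=\theta_n\big(f(p_n)-f(p^*)\big)+(1-\theta_n)(r_n-p^*).\tag{3.3}$$

Take squared norms, drop $\theta_n^2\|g\|^2$ on the left, and use the convexity of $\|\cdot\|^2$ and (3.2) on the right. Since $\theta_n\rho^2+1-\theta_n=1-2c\theta_n\le(1-c\theta_n)^2$, this yields

$$\kappa_{n+1}-2\theta_n\langle g,p_{n+1}-p^*\rangle\le(1-c\theta_n)^2\kappa_n-(1-\theta_n)\delta D_n.\tag{3.4}$$

**Step 2. Proof of (1.3).** Fix $\varepsilon>0$ and suppose that the set

$$J=\{n:\ \kappa_{n+1}>\varepsilon\ \text{ and }\ \kappa_{n+1}>(1-c\theta_n)\kappa_n\}$$

is infinite. For $n\in J$ we have $(1-c\theta_n)^2\kappa_n<(1-c\theta_n)\kappa_{n+1}$, so (3.4) gives

$$c\theta_n\kappa_{n+1}+(1-\theta_n)\delta D_n<2\theta_n\langle g,p_{n+1}-p^*\rangle.\tag{3.5}$$

Both terms on the left are nonnegative. Hence $\theta_n>0$ and

$$c\varepsilon<c\kappa_{n+1}<2\langle g,p_{n+1}-p^*\rangle\le2\|g\|\sqrt{\kappa_{n+1}}.\tag{3.6}$$

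Thus $\kappa_{n+1}$ is bounded for $n\in J$. As $\|r_n-p^*\|^2\le\kappa_n<2\kappa_{n+1}$, so are $p_n$, $r_n$ and $f(p_n)$.

Let $n\to\infty$ in $J$. Since $\theta_n\to0$, (3.5) gives $D_n\to0$. Therefore $q_n-p_n\to0$ and $r_n-q_n\to0$ by (3.2), and also $p_{n+1}-r_n=\theta_n(f(p_n)-r_n)\to0$. After passing to an infinite subset of $J$, we may thus assume that $p_n$, $q_n$ and $p_{n+1}$ converge weakly to the same point $\bar p$.

For each fixed $i$, the weights $\alpha_n\alpha_{n,i}$ and $\beta_{n,i}$ have positive lower limits, by (C2) and (C5). So $D_n\to0$ implies

$$Gp_n\to0,\qquad S_iz_n-z_n\to0,\qquad T_iw_n-w_n\to0.$$

The weak continuity of $G$ and demiclosedness now show that $\bar p\in\Omega$. Passing to the limit in (3.6) and using (3.1), we get

$$0<c\varepsilon\le2\langle g,\bar p-p^*\rangle\le0,$$

a contradiction. Hence $J$ is finite, which is (1.3).

**Step 3. Conclusion.** Choose $N$ such that the inequality in (1.3) holds for all $n\ge N$. Iterating it gives

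$$\kappa_{n+1}\le\max\Big\{\varepsilon,\ \kappa_N\prod_{j=N}^n(1-c\theta_j)\Big\}\le\max\Big\{\varepsilon,\ \kappa_N\exp\Big(-c\sum_{j=N}^n\theta_j\Big)\Big\}.\tag{3.7}$$

By (C3), $\kappa_n\le\varepsilon$ for all large $n$. Since $\varepsilon>0$ was arbitrary, $p_n\to p^*$. $\square$

**Remark 3.1.** The same proof shows that, for fixed mappings and parameters, the convergence is uniform on bounded sets of starting points. Indeed, Step 2 uses no relation between the iterations belonging to different indices $n\in J$. It therefore remains valid if each violating iteration is taken from a different orbit, so $N$ can be chosen independently of $p_1$. Moreover, (3.2) and (3.3) give $\sqrt{\kappa_{n+1}}\le\sqrt{\kappa_n}+\|g\|$. Hence $\sqrt{\kappa_N}\le\|p_1-p^*\|+N\|g\|$, and (3.7) gives the assertion.

## 4. Numerical example for the main result

The following example, whose iterates can be computed exactly, shows that $\varepsilon$ cannot be omitted from (1.3). Take $X_1=X_2=X_3=\mathbb R$, $A=B=I$, $f_1=f_2\equiv1$, and $S_ix=T_ix=-3x$ for all $i$. The mappings $S_i,T_i$ are continuous and $\frac12$-demicontractive, and $\Omega=\{(0,0)\}$. Choose

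$$\gamma_n=\frac12,\qquad\alpha_n=\frac14,\qquad\beta_{n,0}=\frac34,\qquad\alpha_{n,i}=4\beta_{n,i}=\frac{2^{-i}}{1-2^{-n}}\quad(1\le i\le n),$$

and let $\theta_n=1/n$ for odd $n$ and $\theta_n=0$ for even $n$. Conditions (C1)–(C5) hold. We have $u_n=v_n=0$, so $x_{n+1}=y_{n+1}=\theta_n$.

Table 1: Iterates of (1.2) starting from $(1,-1)$

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $x_n$ | 1 | 1 | 0 | 1/3 | 0 | 1/5 | 0 | 1/7 |
| $y_n$ | −1 | 1 | 0 | 1/3 | 0 | 1/5 | 0 | 1/7 |
| $\kappa_n$ | 2 | 2 | 0 | 2/9 | 0 | 2/25 | 0 | 2/49 |

For every odd $n\ge3$ we have $\kappa_n=0<\kappa_{n+1}=2/n^2$. Thus the distance to the solution increases infinitely often, but only finitely many of these steps end above any given level $\varepsilon>0$, in agreement with (1.3).
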